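# Multi-Agent Negotiation with Privately Known Plans: Utility Burning Buys Full Disclosure at a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who plan in a large stochastic game discover different equilibria, and each must decide which ones to reveal before bargaining starts. If the group settles on the Nash bargaining point of what is revealed, hiding plans can be strictly dominant, and the resulting loss is unbounded. We show that a different protocol limits the loss to a constant factor, for any number $P$ of agents, without transfers or comparable utilities. We assume that plans are verifiable and no worse for anyone than disagreement, that one commonly known plan is strictly better for everyone, and that agents can publicly randomize and burn utility. In our protocol full disclosure is a dominant strategy, the agreement is a subgame-perfect equilibrium, and the expected payoffs have at least $1/5$ of the Nash welfare attainable with the agents' pooled knowledge. No protocol with dominant disclosure guarantees more than $1/2+o(1)$. A second protocol gives every agent at least $1/(\sqrt P+2)$ of her Nash payoff, which is optimal up to a factor $2+o(1)$. A combination keeps both guarantees, up to constants, in every Bayes–Nash equilibrium. Burning is essential: without it, dominant disclosure allows a welfare guarantee of only $O(\log P/P)$. Finally, when a plan may combine the knowledge of $d\le P/2$ agents, the optimal loss in proportional fairness is $\Theta(d)$.

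**Keywords:** Stochastic games, Nash bargaining, disclosure, mechanism design without money.

## 1 INTRODUCTION

We consider players who share a general-sum stochastic game but not a list of its solutions. Each player runs her own planner and finds some subgame-perfect equilibria. The players then talk, choose a joint plan, and carry it out. Anyone can check a plan that has been put on the table, so lying is useless. But nobody can tell when a plan has been kept off the table.

Murray and Gordon [1] proposed a protocol for this setting, in which players first reveal equilibria and then bargain toward the Nash point of the revealed set. Their aim was an agreement that is enforceable, fair and nearly optimal, and they argued informally that self-interest would spread the search for it among the players. One of their experiments exposes a difficulty: a player with a better planner gains by revealing only part of what she knows. As we will see, withholding can destroy almost all of the surplus.

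The classical remedy is a monotone bargaining solution, under which a new option never hurts anybody. We show that such a solution can guarantee only $1/P$ of the optimal Nash welfare, which is no better than choosing a dictator at random. So it is natural to ask whether a large group can pool its knowledge voluntarily and still bargain well.

This paper shows that it can, provided that players can burn utility. The *split rule* makes full disclosure dominant and loses a factor below $5$, whatever the game and the number of players. The *claim rule* makes full disclosure dominant and protects every individual, at a loss of $\sqrt P+2$. We prove that both losses are optimal up to constant factors. We also show how to reward discoveries so that, in every equilibrium, the revealed plans have the same Nash point as the pooled knowledge.

Our lower bounds explain the form of these rules. Any rule with dominant disclosure that never burns utility loses a factor nearly linear in $P$. In particular, this is true of rules that always choose a Pareto-optimal agreement. Burning enters [1] as a technical assumption for multilateral bargaining; with private knowledge, it makes the difference between a constant loss and a nearly linear one.

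## 2 BACKGROUND

### 2.1 STOCHASTIC GAMES AND PLANS

There are $P\ge2$ players in a commonly known discounted stochastic game with public randomization. As in [1], they have fixed a subgame-perfect *disagreement policy* $\pi^{\rm dis}$. The *excess* of an equilibrium $\pi$ is the vector $\mathbf V^\pi(s_{\rm start})-\mathbf V^{\rm dis}(s_{\rm start})$. A *plan* is a subgame-perfect equilibrium with nonnegative excess, and we identify it with its excess $y\in\mathbb R_+^P$. Every equilibrium is a plan if each player can guarantee her disagreement value, as in both experiments of [1].

A finite set $K_0$ of plans is public, and player $p$ privately knows a finite set $K_p$. We write $K=(K_1,\dots,K_P)$ and make three assumptions.

1. *Verification.* Player $p$ can submit any subset $D_p\subseteq K_p$, and nothing else.
2. *Something to gain.* Some plan in $K_0$ has strictly positive excess, however small, for every player.
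3. *Burning.* Each player can publicly lower her own utility by any amount without affecting the others. (This is assumed in [1] for $P\ge3$; we use it for $P=2$ as well.)

For a profile $D$, let $U(D)$ be the set of nonnegative vectors lying below some convex combination of plans in $K_0\cup D_1\cup\dots\cup D_P$. Write $D_{-p}$ for $D$ with $D_p$ replaced by the empty set.

Every $x\in U(D)$ is enforceable. Take a lottery over plans with mean $y\ge x$, and ask each player $p$ to burn $y_p-x_p$. If all comply, draw a plan and play it; otherwise play $\pi^{\rm dis}$. Complying yields excess $x_p\geq 0$ and deviating yields at most $0$, so the result is subgame perfect.

A *rule* $f$ assigns to each profile a vector $f(D)\in U(D)$. For a randomized rule, $f(D)$ is the expected excess. A rule is **disclosure-proof** if

$$f_p(D)\ \ge\ f_p(D_p',D_{-p})\qquad\text{for all }p,\ D,\text{ and }D'_p\subseteq D_p .$$

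In other words, submitting everything is a dominant strategy.

### 2.2 NASH BARGAINING POINT

The *Nash welfare* of $x$ is ${\rm NW}(x)=(\prod_p x_p)^{1/P}$. Its unique maximizer over $U(D)$ is the *Nash point* $N(D)$ [2]. A rule has *welfare guarantee* $\alpha$ if ${\rm NW}(f(D))\ge\alpha\,{\rm NW}(N(D))$ for all $D$.

Our upper bounds use a stronger measure, approximate proportional fairness [3, 4]. A rule has *fairness ratio* at most $C$ at $D$ if

$$\frac1P\sum_p\frac{y_p}{f_p(D)}\le C\qquad\text{for all }y\in U(D).\tag{1}$$

The Nash point is the only vector with ratio $1$. By the inequality of arithmetic and geometric means, ratio $C$ implies welfare guarantee $1/C$. It also implies that no coalition $S$, given a share $|S|/P$ of the lottery, could improve all its members by a factor greater than $C$. Taking $S$ to be everyone gives approximate Pareto optimality.

### 2.3 A DISCLOSURE DILEMMA

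Suppose there are just three plans. The plan $(1,1)$ is public, player 1 knows $(\frac23,L)$, and player 2 knows $(L,\frac23)$, where $L\ge2$. If the players agree on the Nash point of what is revealed, their payoffs are

$$\begin{array}{c|cc}&\text{hide}&\text{reveal}\\\hline \text{hide}&1,\ 1&L,\ \frac23\\ \text{reveal}&\frac23,\ L&\frac L2+\frac13,\ \frac L2+\frac13\end{array}$$

Hiding is strictly dominant. Taking turns, as in [1], does not help: once one player has revealed her plan, the other does best to keep silent. So the players get $1$ each, although they could get more than $L/2$. The split rule below gives them $L/2$ each.

### 2.4 RELATED WORK

The closest work on bargaining is by de Clippel and Eliaz [5]. They show that two parties may withhold Pareto-improving options, and they rank compromise rules by the resulting inefficiency. Deng and Li [6] study an agent who hides actions from a principal. Kalai's proportional solutions [7] are monotone, and hence disclosure-proof, but they require interpersonal comparisons and fall under our $1/P$ bound. We know of no earlier dominant-strategy protocol for privately known options whose Nash welfare guarantee is independent of the number of players.

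Two of our tools are borrowed. Random partitions have been used in auctions [8], impartial selection [9] and kidney exchange [10]. Our use is closest to that of Eden, Feldman, Fiat, Goldner and Karlin [11], who take information from one random half of the bidders to serve the other half. They obtain a factor $4$ for the sum of values, using payments, and a lower bound of $2$. Our lower bounds in Theorems 4 and 5(a) follow the pattern of their examples. Without payments, and for a product of utilities, we need a different analysis, since a typical partition leaves half of the players with nothing.

In Section 4 we also use the partial allocation mechanism of Cole, Gkatzelis and Goel [12], which approximates the Nash point when the feasible outcomes are public and preferences are private.

## 3 NEGOTIATION PROTOCOL

The protocol has three steps. The players submit their sets $D_p$ under seal. They open and verify the submissions. Then they apply a rule and enforce its output as in Section 2.1.

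All our rules treat the players symmetrically and are unaffected by changes in the units of utility. The rules of this section need $O(P)$ convex programs of polynomial size, which we treat as solved exactly. Proofs are in the appendix.

### 3.1 THE SPLIT RULE

Revealing a plan can hurt a player because it changes what the others demand. The split rule (Figure 1) removes this effect by giving each player one of two roles. *Suppliers* provide plans and receive no excess. *Claimants* bargain over those plans, but a claimant's own plans count only as benefits to herself. Below, $e_p$ is the $p$th unit vector.

```
Parameter: an integer b with 1 ≤ b ≤ P−1
B ← a uniformly random set of b players (the claimants)
Y ← the public plans and the suppliers' plans, restricted to B
for each p in B
    a_p ← the largest y_p over plans y in K_0 ∪ D_p
    add the vector a_p·e_p to Y
end for
x ← the Nash point of the downward-closed convex hull of Y
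give excess x_p to each claimant p, and 0 to each supplier
```

Figure 1: The split rule.

**Theorem 1.** *Under Assumptions 1–3, the split rule is disclosure-proof for every draw of $B$, and its expected payoffs satisfy the following bounds.*

*(a) The fairness ratio is at most $1+\dfrac{(P-1)^2}{b(P-b)}$. For $b=\lfloor P/2\rfloor$ this is less than $5$.*

*(b) If all players submit the same set, the ratio is at most $P/b$.*

*(c) If every submitted plan outside $K_0$ is submitted by at least $r\ge2$ players, the ratio is at most $(P/b)\big(1-(b/P)^{r-1}\big)^{-2}$.*

Part (c) shows that the loss can be small when the players' planners overlap. With $b=\lfloor P(1-\frac{\ln r}{r})\rfloor$, the ratio is $1+O(\frac{\log r}{r})$ on such profiles.

### 3.2 THE CLAIM RULE

Inequality (1) allows a few players to receive only about $1/P$ of their Nash payoffs. To protect everyone, we let each player claim the best payoff she can get from a proposal to which the others have no objection. An objection is a plan showing that the proposal is not the Nash point, and it must be public or come from another player:

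$$M_p(D)=\max\Big\{x_p:\ x\in U(D),\ \ \sum_i\frac{y_i}{x_i}\le P\ \text{ for all }y\in K_0\cup\bigcup_{q\ne p}D_q\Big\}.\tag{2}$$

A player's disclosures give her more proposals but create no objections to them, so her claim can only grow. The difficulty is that the claims are incompatible. We show that a player's claim can be much larger than her Nash payoff only if the Nash point relies heavily on her plans, and this can be true of only a few players.

**Theorem 2.** *Under Assumptions 1–3, the vector $M(D)/(\sqrt P+2)$ lies in $U(D)$. The rule that selects it is disclosure-proof and gives every player $p$ at least $N_p(D)/(\sqrt P+2)$.*

### 3.3 REWARDING DISCOVERY

So far a player may be indifferent about revealing a plan that helps only others. A small bonus removes this indifference whenever the plan matters. Let $g$ be $\frac9{10}$ of the split rule with $b=\lfloor P/2\rfloor$ plus $\frac1{10}$ of the claim rule, and define

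$$h_p(D)=g_p(D)\left(1-\frac1{20}\cdot\frac{{\rm NW}(N(D_{-p}))}{{\rm NW}(N(D))}\right).$$

**Theorem 3.** *Under Assumptions 1–3, the rule $h$ is disclosure-proof, has fairness ratio less than $6$, and satisfies $h_p(D)\ge N_p(D)/\big(11(\sqrt P+2)\big)$.*

*Moreover, let $K$ be drawn from any finitely supported prior. In every Bayes–Nash equilibrium of the submission game, $N(D)=N(K)$ with probability one. So every equilibrium achieves at least $1/6$ of the Nash welfare of $N(K)$, and gives each $p$ at least $N_p(K)/\big(11(\sqrt P+2)\big)$.*

If computation is free, we can read $K_p$ as all the plans that player $p$ is able to find. Theorem 3 then confirms, for this protocol, the expectation in [1] that self-interest will distribute the search. In equilibrium the players find enough plans to determine the Nash point of everything that any of them could have found.

## 4 ASSEMBLING PLANS FROM FRAGMENTS

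A planner can also combine contributions. For example, one player may know a cooperative policy, while another knows the punishment that enforces it.

To cover such cases, let each player hold a finite set of *fragments*, any of which she can withhold. A public map sends each profile $D$ of disclosed fragments to a compact, convex, downward-closed set $U(D)\subset\mathbb R_+^P$ of enforceable excess vectors. We assume that $U$ grows with $D$ and that $U(\emptyset)$ contains a strictly positive vector. Write $D_A$ for the profile in which only the players in $A$ keep their submissions.

Consider families $(y^J)$ of nonnegative vectors, indexed by the sets $J$ of at most $d$ players. Such a family is *valid at $D$* if

$$\sum_{J\subseteq A}y^J\in U(D_A)\qquad\text{for every set $A$ of players.}$$

The map $U$ is **$d$-local** if every point of every $U(D)$ is the sum of a family valid at $D$.

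The model of Section 2 is $1$-local. Lotteries over plans, each of which needs the fragments of at most $d$ players, give a $d$-local map. So do plans that add up the payoffs of many independent subtasks, each needing at most $d$ players' fragments.

**Theorem 4.** *Every $d$-local problem has a disclosure-proof rule with fairness ratio at most $e^2(2d+1)$. For $1\le d<P$, no constant smaller than $d+1-d^2/P$ can be guaranteed on all $d$-local problems.*

So for $d\le P/2$ the optimal ratio is $\Theta(d)$. The cost of voluntary disclosure is governed by how many players it takes to know a plan, rather than by how many take part in it.

## 5 LOWER BOUNDS

Our bounds for disclosure-proof rules also cover protocols with many rounds. Suppose a protocol selects among revealed plans, and has strategies, each depending on the player's own knowledge, that form a Nash equilibrium at every profile $K$. Its equilibrium payoffs define a disclosure-proof rule, since a player can always imitate one who knows less.

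**Theorem 5.** *Let $f$ be a disclosure-proof rule for $P$ players, defined on all problems of Section 2, with welfare guarantee $\alpha$.*

*(a) If $f$ has welfare guarantee $\alpha_0$ on profiles where all players know the same plans, then $\alpha\le(eP)^{1/P}(1-\alpha_0)^{1-1/P}$. In particular $\alpha\le\frac12+o(1)$ as $P\to\infty$.*

*(b) If $f_p\ge\lambda N_p$ for every player and profile, then $\lambda\le2/\lfloor\sqrt P\rfloor$.*

*(c) Suppose $f$ never burns, that is, $f(D)$ is always the mean of a lottery over public or submitted plans and $\pi^{\rm dis}$. Then its worst-case fairness ratio is at least $(P+1)/2$, and $\alpha\le2e^3(\ln P)/P$ for $P\ge3$.*

*(d) If no disclosure ever lowers any player's payoff, then $\alpha\le1/P$.*

Part (a) shows that the split rule makes the best possible trade-off, to first order. Fix $\epsilon\in(0,1)$ and let $P\to\infty$. With $b=\lceil(1-\epsilon)P\rceil$, the split rule guarantees $1-\epsilon$ when knowledge is shared and at least $\epsilon-2\epsilon^2-o(1)$ always. No disclosure-proof rule with the first guarantee can improve the second beyond $\epsilon+o(1)$.

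## 6 CONCLUSION

Players who find their own equilibria need a reason to share them. When plans are verifiable and utility can be burned, we can make sharing a dominant strategy at a constant cost in Nash welfare, and at a cost of order $\sqrt P$ to the worst-treated player. Both orders are optimal.

We have not determined the exact constants: for large $P$, the best welfare guarantee lies between $1/5$ and $1/2+o(1)$. Our results also leave open what can be done when computation is costly, when players collude, or when they can renegotiate an agreement that calls for burning.

## A Proofs

We start with two standard facts. We then analyze the rules for whole plans, extend the analysis to fragments, and finish with the lower bounds.

### A.1 Definitions and basic facts

We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_E$ for the indicator of a set or event $E$.

**Lemma 1** *Let $Y\subset\mathbb R_+^m$ be compact and contain a strictly positive vector, and let $W$ be its downward-closed convex hull.*

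*(a) A strictly positive $x\in W$ is the Nash point of $W$ if and only if $\sum_i y_i/x_i\le m$ for all $y\in Y$. The inequality then holds for all $y\in W$.*

*(b) The Nash point is a convex combination of points of $Y$. In any such combination, every point with positive weight satisfies this inequality with equality.*

**Proof:** Part (a) is the first-order condition for maximizing the concave function $\sum_i\log x_i$. For (b), the Nash point lies below a convex combination, and equals it by optimality. The weighted average of $\sum_i y_i/x_i$ over the combination is $m$, and no term exceeds $m$. □

**Lemma 2** *If a nonnegative random variable $X$ is positive on an event $E$ of positive probability, then $\mathbb E[\mathbf 1_E/X]\ge\Pr(E)^2/\mathbb E[X]$.*

**Proof:** By Cauchy–Schwarz, $\Pr(E)^2\le\mathbb E[\mathbf 1_E/X]\,\mathbb E[\mathbf 1_EX]\le\mathbb E[\mathbf 1_E/X]\,\mathbb E[X]$. □

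### A.2 The split rule

**Lemma 3** *Fix $B$ and $p\in B$. Let $x^0$ be the Nash point obtained in Figure 1 if the step adding $a_pe_p$ is skipped. Then $x_p=\max\{x^0_p,\ a_p/b\}$.*

**Proof:** If $x_p^0\ge a_p/b$, then $x^0$ satisfies the condition of Lemma 1(a) for $a_pe_p$ as well as for the other points of $Y$. So $x=x^0$.

Suppose instead that $x^0_p<a_p/b$. Lemma 1(a) gives $x_p\ge a_p/b$. If this inequality were strict, Lemma 1(b) would show that $x$ puts no weight on $a_pe_p$. Then $x$ would be feasible without that point, so $x=x^0$, a contradiction. □

**Proof of Theorem 1:** Each point of $Y$, extended by zeros, lies in $U(D)$, so the rule is feasible. A supplier gets $0$ whatever she submits. For a claimant $p$, the vector $x^0$ of Lemma 3 does not depend on $D_p$, while $a_p$ is nondecreasing in $D_p$. So the rule is disclosure-proof for each $B$.

Set $x_p=0$ for suppliers, so that $f_p=\mathbb E[x_p]$. It suffices to check (1) for individual plans $y$.

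*Plans that are public or submitted by everyone.* The restriction of such a plan is always in $Y$, so $\sum_{p\in B}y_p/x_p\le b$ for every draw. Take expectations and apply Lemma 2 to the events $\{p\in B\}$:

$$\Big(\frac bP\Big)^2\sum_p\frac{y_p}{f_p}\le b.$$

This gives ratio $P/b$ for these plans, which proves (b). Note that $P/b$ is at most each of the bounds in (a) and (c).

*A plan $y\in D_j$.* For $p\ne j$, let $E_p$ be the event that $p\in B$ and $j\notin B$. Its probability is $\theta=\frac{b(P-b)}{P(P-1)}$. By Lemma 1, every draw satisfies

$$\sum_{p\ne j}\mathbf 1_{E_p}\frac{y_p}{x_p}\le b\,\mathbf 1_{\{j\notin B\}}.$$

The right side has expectation $(P-1)\theta$. So Lemma 2 gives

$$\sum_{p\ne j}\frac{y_p}{f_p}\le\frac{P-1}{\theta}=P\,\frac{(P-1)^2}{b(P-b)}.$$

For the remaining term, Lemma 3 gives $f_j\ge\frac bP\cdot\frac{a_j}b\ge y_j/P$, so $y_j/f_j\le P$. Adding the two bounds proves the first part of (a). When $b=\lfloor P/2\rfloor$ we have $b(P-b)\ge(P^2-1)/4$, so the ratio is at most $1+4\frac{P-1}{P+1}<5$.

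*A plan submitted by at least $r$ players.* Let $E_p$ be the event that $p\in B$ and some player who submitted $y$ is a supplier. At least $r-1$ players other than $p$ submitted $y$. Given $p\in B$, the probability that $r-1$ specified other players all lie in $B$ is at most $(b/P)^{r-1}$. Hence

$$\Pr(E_p)\ge\frac bP\big(1-(b/P)^{r-1}\big).$$

Every draw satisfies $\sum_p\mathbf 1_{E_p}y_p/x_p\le b$, and Lemma 2 gives (c). □

### A.3 The claim rule

The feasible region of (2) contains $N(D)$, by Lemma 1. It is compact because the positive plan in $K_0$ keeps $x$ away from zero. So the maximum is attained and $M_p\ge N_p$.

By Lemma 1(b), we can write

$$N(D)=\sum_{q=0}^Pt_q\,y^q,\qquad t_q\ge0,\quad\sum_qt_q=1.$$

Here $y^0\in{\rm conv}\,K_0$ and $y^q\in{\rm conv}\,D_q$, and we omit terms of weight zero. Thus $t_q$ measures how much the Nash point relies on player $q$.

**Lemma 4** $M_p(D)\le(Pt_p+2)\,N_p(D)$.

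**Proof:** Rescale utilities so that $N(D)=\mathbf 1$. Let $w=\sum_{q\ne p}t_qy^q$, so that $0\le w_i\le1$. Lemma 1(b) gives $\sum_iw_i=P(1-t_p)$.

Let $x$ be feasible in (2). Averaging its constraints over the plans that make up $w$ gives $\sum_iw_i/x_i\le P(1-t_p)$. Since $x\in U(D)$, Lemma 1(a) gives $\sum_ix_i\le P$. Therefore

$$\sum_i\Big(x_i+\frac{w_i}{x_i}\Big)\le2P-Pt_p.$$

For $i\ne p$ we have $x_i+w_i/x_i\ge2\sqrt{w_i}\ge2w_i$. Subtracting these terms leaves

$$x_p\le2P-Pt_p-2\big(P(1-t_p)-w_p\big)=Pt_p+2w_p\le Pt_p+2.\qquad\square$$

**Proof of Theorem 2:** Enlarging $D_p$ enlarges $U(D)$ and leaves the other constraints of (2) unchanged. So $M_p$ is nondecreasing in $D_p$. We already know that $M_p\ge N_p$, so only feasibility remains.

Rescale so that $N(D)=\mathbf 1$, and let $x^p$ attain $M_p$. Put

$$s=\frac{\sqrt P}2,\qquad \mu_p=\max\Big\{0,\ 1-\frac{s+2}{M_p}\Big\}.$$

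Then, in every coordinate,

$$M\le(s+2)\,N(D)+\sum_p\mu_px^p.\tag{3}$$

Suppose $\mu_p>0$, and write $z=Pt_p$. Lemma 4 gives $z>s$ and

$$\mu_p\le\frac{z-s}{z+2}\le\frac{z-s}{z}\le\frac z{4s},$$

where the last step is $(z-2s)^2\ge0$. So $\sum_p\mu_p\le P/(4s)=\sqrt P/2$. The coefficients in (3) therefore add up to at most $\sqrt P+2$. Since $U(D)$ is convex and downward closed, it contains $M/(\sqrt P+2)$. □

### A.4 The combined rule

**Proof of Theorem 3:** The factor multiplying $g_p$ lies in $[\frac{19}{20},1]$, so $h$ is feasible. Theorems 1 and 2 give the stated bounds, since $5/(\frac9{10}\cdot\frac{19}{20})<6$ and $\frac1{10}\cdot\frac{19}{20}>\frac1{11}$.

Fix $D_{-p}$. Both $g_p$ and the factor are positive and nondecreasing in $D_p$, so $h$ is disclosure-proof. Moreover, the factor increases strictly when ${\rm NW}(N(D))$ does.

Now consider a Bayes–Nash equilibrium. Switching to the strategy "submit $K_p$" never lowers $p$'s payoff, and it raises her payoff whenever it raises the optimal Nash welfare. Since the switch is not profitable, with probability one

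$${\rm NW}(N(K_p,D_{-p}))={\rm NW}(N(D))\qquad\text{for every }p.$$

The Nash point is unique, so $N(K_p,D_{-p})=N(D)$. By Lemma 1(a), $\sum_iy_i/N_i(D)\le P$ for every $y\in K_0\cup K_p$. This holds for all $p$, so the converse direction of Lemma 1(a) gives $N(D)=N(K)$. □

### A.5 Fragments

**Proof of Theorem 4, upper bound:** Put each player in $B$ independently with probability $\beta=1/(2d+1)$. Players outside $B$ get $0$. If $B$ is nonempty, let $W$ be the set of $w\in\mathbb R_+^B$ for which some family valid at $D$ satisfies

$$w_p\le\sum_{J:\ J\cap B\subseteq\{p\}}y^J_p\qquad\text{for all }p\in B.$$

The valid families form a compact convex set, so $W$ is compact, convex and downward closed. It contains a strictly positive vector, obtained by using $y^\emptyset$ alone. Its points, extended by zeros, lie in $U(D)$.

Let $x$ be the Nash point of $W$, extended by zeros. Following [12], give $p\in B$ the excess

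$$u_p=\frac{\max_{w\in W}\prod_{q\in B}w_q}{\max_{w\in W}\prod_{q\in B\setminus\{p\}}w_q}.$$

Taking $w=x$ in the denominator shows that $u_p\le x_p$, so the rule is feasible. If $|B|=1$ then $u_p=x_p$. If $b=|B|>1$, Lemma 1 and the inequality of means give, for all $w\in W$,

$$\prod_{q\in B\setminus\{p\}}\frac{w_q}{x_q}\le\Big(\frac b{b-1}\Big)^{b-1}\le e.$$

So $u_p\ge x_p/e$ in both cases.

Next we check incentives. The numerator of $u_p$ is nondecreasing in $D_p$, since a valid family stays valid when more is disclosed. The denominator does not depend on $D_p$. To see this, take a family valid at $D$ and replace $y^J$ by $0$ whenever $p\in J$. The new family is valid at $D_{-p}$. It gives the same bound on $w_q$ for every other $q\in B$, because no set containing $p$ contributes to that bound. Hence the rule is disclosure-proof.

Finally, let $y\in U(D)$ be the sum of a valid family $(y^J)$. Let $E_{p,J}$ be the event that $p\in B$ and $J\cap B\subseteq\{p\}$. Its probability is at least $\beta(1-\beta)^d$. By Lemma 1, every draw satisfies

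$$\sum_p\sum_J\mathbf 1_{E_{p,J}}\frac{y_p^J}{x_p}\le|B|.$$

Take expectations, and use Lemma 2 together with $\mathbb E[x_p]\le e f_p$:

$$\frac{\beta^2(1-\beta)^{2d}}e\sum_p\frac{y_p}{f_p}\le\beta P.$$

Since $(1-\beta)^{2d}\ge1/e$, the ratio is at most $e^2(2d+1)$. □

### A.6 Lower bounds

Any finite list of nonnegative vectors can be realized as plans. Let each player name a vector on the list or pass. If all name the same vector they receive it, and otherwise they receive $0$. The game then moves to an absorbing state with no rewards. Passing is the disagreement policy. So we will describe only the vectors and who knows them.

**Proof of Theorem 4, lower bound:** Each player has at most one fragment, so a profile is the set $T$ of players who disclose one. The plan $\frac1d\mathbf 1$ is public. The fragments of a set $J$ produce the plan

$$z^J=\begin{cases}\mathbf 1-\mathbf 1_J&\text{if }|J|=d-1,\\ L(\mathbf 1-\mathbf 1_J)&\text{if }|J|=d.\end{cases}$$

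Lotteries over these plans, with burning, give a $d$-local map. Suppose a disclosure-proof rule has ratio at most $C$.

If $|T|=d-1$, inequality (1) for $z^T$ shows that the average of $f_p(T)$ over $p\notin T$ is at least $(P-d+1)/(CP)$. Averaging over all pairs $(T,p)$, we find a set $S$ of size $d$ with

$$\sum_{p\in S}f_p(S)\ge\sum_{p\in S}f_p(S\setminus\{p\})\ge\frac{d(P-d+1)}{CP}.$$

Let $q$ be the weight of $z^S$ in a lottery dominating $f(S)$. This plan gives nothing to the members of $S$, and every other available plan gives them a total of $1$. So $1-q\ge d(P-d+1)/(CP)$.

Each player outside $S$ gets at most $qL+1$. So inequality (1) for $z^S$ gives $q\ge(P-d)/(CP)-1/L$. Adding the two inequalities yields $C(1+1/L)\ge d+1-d^2/P$. Now let $L\to\infty$. □

**Proof of Theorem 5(a):** Let $K_0=\{\mathbf 1\}$. When nobody knows anything else, some player $p$ gets at least $\alpha_0$.

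Now let $p$ alone also know $L(\mathbf 1-e_p)$. She must still get at least $\alpha_0$, so the plan $\mathbf 1$ has weight at least $\alpha_0$. The product of the payoffs is therefore at most $((1-\alpha_0)L+1)^{P-1}$.

On the other hand, giving $\mathbf 1$ weight $1/P$ and the new plan the rest yields a product of at least $L^{P-1}/(eP)$. Comparing the products and letting $L\to\infty$ proves the inequality. The last statement follows by taking $\alpha_0=\alpha$. □

**Proof of Theorem 5(b):** Let $k=\lfloor\sqrt P\rfloor$; we may assume $k\ge2$. Choose $k$ *experts*, numbered $1,\dots,k$, and disjoint groups $G_1,\dots,G_k$ of $k-1$ other players each. Let $R$ contain the remaining players. Put $L=P^2$ and $K_0=\{\frac1k\mathbf 1\}$. Expert $j$ knows the plans

$$y^{j,q}=L\,\mathbf 1_{G_j}+\mathbf 1_{G_q}+e_q+\mathbf 1_R,\qquad q=1,\dots,k.$$

A lottery over these plans has marginals $u$ on $j$ and $v$ on $q$. It gives $v_j$ to expert $j$, and $Lu_j+v_j$ to each member of $G_j$.

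Suppose expert $p$ submits nothing and the other experts submit everything. The public plan is dominated by any lottery with $v$ uniform, so we may ignore it. The Nash point then maximizes

$$\sum_j\big[(k-1)\log(Lu_j+v_j)+\log v_j\big]$$

over probability vectors $u,v$ with $u_p=0$. At the optimum every $v_j$ is positive, so for some $\mu$,

$$\frac{k-1}{Lu_j+v_j}+\frac1{v_j}=\mu\qquad\text{for all }j.\tag{4}$$

For $j\ne p$, Lemma 1(a) applied to $y^{j,j}$ gives $Lu_j+v_j\ge L/P$. Multiplying (4) by $v_j$ and summing over $j$, we get

$$\mu\le k+(k-1)+(k-1)P/L\le2k.$$

For $j=p$, equation (4) says that $v_p=k/\mu\ge\frac12$.

So each expert can secure $\lambda/2$ by keeping silent, and must get at least this much when all disclose. Every plan gives the experts a total of $1$. Hence $k\lambda/2\le1$. □

**Proof of Theorem 5(c):** For $0\le a<P$, let $y^a$ give $L^a$ to players $a+1,\dots,P$ and $0$ to the rest, where $L>1$. The plan $y^0$ is public, and player $a\ge1$ knows $y^a$. When the players in $T\subseteq\{1,\dots,P-1\}$ disclose, write $q_a(T)$ for the probability of $y^a$.

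Fix $a$, and for $a<c\le P$ let

$$T_c=\{1,\dots,a\}\cup\{c,\dots,P-1\}.$$

Take $c<P$. At $T_c$, player $c$ benefits only from $y^0,\dots,y^a$, so she gets at most $(q_a(T_c)+1/L)L^a$. By withholding she moves to $T_{c+1}$, where she gets at least $q_a(T_{c+1})L^a$ because nothing is burned. Therefore

$$q_a(T_c)\ge q_a(T_{c+1})-1/L.$$

Chain these inequalities from $T_{a+1}$, where everyone discloses, to $T_P=\{1,\dots,a\}$. The probabilities under full disclosure sum to at most $1$. So the numbers $s_a=q_a(\{1,\dots,a\})+1/L$ satisfy

$$\sum_{a=0}^{P-1}s_a\le1+P^2/L.\tag{5}$$

At the profile $\{1,\dots,a\}$, each of the last $P-a$ players gets at most $s_aL^a$. If the fairness ratio is at most $C$, inequality (1) for $y^a$ gives $s_a\ge(P-a)/(CP)$. Substituting into (5) and letting $L\to\infty$ yields $C\ge(P+1)/2$.

For the welfare bound, let $I$ be the product of the players' best possible payoffs at the same profile. The rule's product is at most $s_a^{P-a}I$. The lottery with weight $1/P$ on each of $y^0,\dots,y^{a-1}$, and the rest on $y^a$, has product at least

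$$P^{-a}(1-a/P)^{P-a}\,I\ge(eP)^{-a}I.$$

So $\alpha\le(eP)^{a/P}s_a^{1-a/P}$. Take $L=P^2$ and $m=\lceil P/\ln P\rceil\le P$. By (5), some $a<m$ has $s_a\le2/m$. Since $a/P<1/\ln P$,

$$\alpha\le\frac2m\,(eP^2)^{1/\ln P}\le\frac{2e^3\ln P}P.\qquad\square$$

**Proof of Theorem 5(d):** Let $K_0=\{\mathbf 1\}$ and $L>1$, and let player 1 hold all the other plans. For $z\in\{0,\dots,m\}^P$, put $y(z)=(L^{z_1},\dots,L^{z_P})$. When she submits only $y(z)$, this plan is the Nash point. Write player $i$'s payoff at that profile as $\rho_i(z)L^{z_i}$, where $\rho_i(z)\in[0,1]$.

Now fix $z\in\{0,\dots,m-1\}^P$, and let her submit the $P$ plans $y(z+e_i)$. By monotonicity, player $i$ gets at least $\rho_i(z+e_i)L^{z_i+1}$. Every available plan $y$ satisfies $\sum_iy_i/L^{z_i+1}\le1+P/L$. Hence

$$\sum_i\rho_i(z+e_i)\le1+P/L.$$

Average over $z$. Shifting one coordinate changes the average of $\rho_i$ by at most $1/m$, so some $z$ has $\sum_i\rho_i(z)\le1+P/L+P/m$. By the inequality of means, $\alpha\le(1+P/L+P/m)/P$. Letting $L$ and $m$ tend to infinity completes the proof. □
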